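\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Sharp approximation thresholds for\\ Wasserstein $K$-means clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $K$-means clustering of probability distributions is usually posed with Wasserstein barycenters as centers. Since the Wasserstein space is curved, this objective can differ by a factor of $2$ from its counterpart built on pairwise distances. We determine how well it can be optimized. Already for finitely supported measures on $\R^3$, where barycenters are computable in polynomial time, the optimal approximation ratio is exactly $2$, and it is approached by algorithms that see only pairwise distances. This holds for polynomial-time algorithms with $O(K)$ clusters unless $\mathrm{FPT}=\mathrm{W}[1]$, and for fixed-parameter algorithms with $K$ clusters under the Parameterized Inapproximability Hypothesis. When the centers must come from a given dictionary, curvature helps. We give a fixed-parameter algorithm with ratio $1+2/e+\eps$ in every dimension, improving on the ratio $1+8/e+\eps$ for general metrics, and we show that it is optimal under the same hypothesis. Thus $K$-means in the Wasserstein space has the same two thresholds as $K$-median in general metric spaces.
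\end{abstract}

\section{Introduction}
\label{sec:intro}

Images, histograms and shapes are naturally modeled as probability measures $\mu_1,\dots,\mu_n$ in the Wasserstein space $(\cP_2(\R^p),W_2)$. A common way to group such data is $K$-means with Wasserstein barycenters in place of centroids \citep{AC11,dB19,Dom19}. \citet{ZCY22} argued that the curvature of this space makes barycenters unreliable cluster representatives, and recommended working with pairwise distances instead. Their evidence against barycenters consists of examples and of experiments with Lloyd's algorithm, and they named computational cost as a problem for future work.

This leaves a basic question open. Can a better algorithm, free to compute as many barycenters as it likes, do better than pairwise distances allow? We show that in the worst case it cannot, even when performance is measured by the barycenter objective itself.

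{\bf Background on Wasserstein $K$-means.} For a nonempty $G\subset[n]$, the barycenter-based and distance-based costs are
\[
B(G)=\min_{\nu\in\cP_2(\R^p)}\sum_{i\in G}W_2^2(\mu_i,\nu),\qquad
D(G)=\frac{1}{2|G|}\sum_{i,j\in G}W_2^2(\mu_i,\mu_j).
\]
The two agree for Euclidean data. In the Wasserstein space one only has $D\le B\le 2D$. For a finite set $S$ of centers, write $\cost(S)=\sum_{i}\min_{\nu\in S}W_2^2(\mu_i,\nu)$. The \emph{barycenter-based} problem is
\begin{equation}
\label{eq:free}
B_K^*=\min_{|S|\le K}\cost(S)=\min\Big\{\sum_{k=1}^K B(G_k):\ \bigsqcup_{k=1}^K G_k=[n]\Big\},
\end{equation}
where $B(\emptyset)=0$. In the \emph{dictionary} problem, a finite set $\cD\subset\cP_2(\R^p)$ is part of the input, and the goal is
\begin{equation}
\label{eq:dict}
\min\big\{\cost(S):\ S\subset\cD,\ |S|\le K\big\}.
\end{equation}
Taking $\cD$ to be the data gives $K$-medoids.

Let $N$ be the length of the input. An algorithm is \emph{fixed-parameter} (FPT) if it runs in time $f(K)N^{O(1)}$ for a computable $f$. Euclidean $K$-means can be approximated within $1+\eps$ in FPT time \citep{KSS10}, and also in polynomial time if $O_\eps(K)$ clusters are allowed \citep{MMSW16}.

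{\bf Our contributions.} (i) We prove that both Euclidean guarantees fail in $\cP_2(\R^3)$, where the optimal ratio for \eqref{eq:free} is $2$ (Theorem~\ref{thm:free}). The algorithms reaching $2$ use standard tools; the contribution is the lower bound. (ii) We prove that the optimal FPT ratio for \eqref{eq:dict} is $1+2/e\approx1.736$ (Theorem~\ref{thm:dict}). Here the main contribution is the algorithm, which rests on a dimension-free property of Wasserstein balls (Lemma~\ref{lem:net}). Table~\ref{tab} compares the thresholds with those of other spaces.

\begin{table}[h]
\caption{Optimal FPT approximation ratios for $K$-means. All lower bounds are conditional.}
\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Space & Free centers & Dictionary\\
\midrule
Euclidean \citep{KSS10,BJK18} & $1$ & $1$\\
$\cP_2(\R^p)$, $p\ge3$ (this paper) & $\mathbf{2}$ & $\mathbf{1+2/e}$\\
General metric \citep{CKL21,CGKLL19} & $4$ & $1+8/e$\\
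\bottomrule
\end{tabular}
\end{table}

{\bf Existing work.} A single barycenter is NP-hard to compute when $p$ is part of the input, and computable in polynomial time when $p$ is fixed \citep{AB21,AB22}. Our lower bounds have $p=3$, so their difficulty lies entirely in the choice of the partition. Problem~\eqref{eq:free} inherits the hardness of Euclidean $K$-means \citep{CKL22}, but that hardness disappears in both regimes studied here. We know of no earlier lower bound above $1$ in these regimes, and of no FPT ratio for \eqref{eq:dict} below the general bound $1+8/e\approx3.943$. The thresholds $2$ and $1+2/e$ for metric $K$-\emph{median} are due to \citet{CKL21} and \citet{CGKLL19}. By contrast, the pairwise min-sum objective has a fixed-parameter approximation scheme in every metric space \citep{KLRSZ26}.

The closest geometric work is \citet{ANN18}, who used chains of atoms in $\R^3$ to approximate any finite metric by $W_2^2$. We borrow these chains. Their theorem controls distances between the constructed measures, whereas we must control the cost of an arbitrary center. Our dictionary algorithm follows \citet{CGKLL19} in guessing a few points and radii on a coreset. The ladders in its analysis are related to the scatter dimension of \citet{Abb23}. Gluing optimal plans along a path is familiar from Markov type and bipolar comparison \citep{ANN18,LPZ19}. The sources of the reductions are credited where they are used.

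\section{Curvature and Wasserstein $K$-means}
\label{sec:geometry}

This section states the two geometric facts behind our theorems. Their proofs are in Appendix~\ref{app:proofs}.

\subsection{Clustering with free centers}

Fix a center $\nu$ and probability weights $\lambda_i$. Draw $Y\sim\nu$, and given $Y$ draw each $X_i\sim\mu_i$ according to an optimal plan. The Euclidean variance identity gives
\begin{equation}
\label{eq:lss}
\sum_{i,j}\lambda_i\lambda_jW_2^2(\mu_i,\mu_j)\le\sum_{i,j}\lambda_i\lambda_j\,\E\|X_i-X_j\|^2\le2\sum_i\lambda_iW_2^2(\mu_i,\nu).
\end{equation}
This is the Lang--Schroeder--Sturm inequality, which expresses non-negative curvature \citep[see][]{ANN18}. It shows that some member of a cluster is a center with at most twice the cost of $\nu$. Since the average cost of a member as a center is $2D(G)$, it also gives $D\le B\le2D$. Hence a partition minimizing the distance-based cost is a $2$-approximation for \eqref{eq:free}.

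Our lower bound encodes a hard problem in the gap between $D$ and $2D$. A \emph{cover system} consists of families $\cF_1,\dots,\cF_L$ of nonempty subsets of $[n]$, each family having union $[n]$. For a nonempty $G\subset[n]$, put
\[
\kappa_a(G)=\max_{F\in\cF_a}\frac{|F\cap G|}{|G|},\qquad \kappa(G)=\frac1L\sum_{a=1}^L\kappa_a(G).
\]

\begin{lem}[\bf Realization of cover systems]
\label{lem:wire}
Fix a rational $\gamma\in(0,1)$. From a cover system one can compute in polynomial time a number $\theta>0$ and uniform measures $\mu_1,\dots,\mu_n$ on finite subsets of $\mathbb{Q}^3$ with the following properties.
\begin{enumerate}
\item[(i)] If $\kappa(G)=1$, then $B(G)\le(1+\gamma)\theta|G|$.
\item[(ii)] Every nonempty $G$ satisfies $B(G)\ge2\theta\big[(1-\kappa(G)-\gamma)|G|-1\big]$.
\item[(iii)] If $L=1$, one can also compute measures $\nu_F$, $F\in\cF_1$, such that $|W_2^2(\mu_i,\nu_F)-\theta|\le\gamma\theta$ for $i\in F$ and $W_2^2(\mu_i,\nu_F)\ge3(1-\gamma)\theta$ for $i\notin F$.
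\end{enumerate}
\end{lem}

\begin{ex}[\bf Largest gap between the two formulations]
Let $L=1$ and let $\cF_1$ consist of all pairs. Part (i) and $D\le B$ give $W_2^2(\mu_i,\mu_j)\le4(1+\gamma)\theta$, and the construction does twice as well: sliding atoms along the two wires that meet at $\{i,j\}$ costs at most $2(1+\gamma)\theta$ (see Appendix~\ref{app:wire}). So $D([n])\le(1+\gamma)\theta n$. Since $\kappa([n])=2/n$, part (ii) gives $B([n])\ge2\theta[(1-\gamma)n-3]$. The ratio $B/D$ can therefore be arbitrarily close to $2$. \qed
\end{ex}

\subsection{Clustering with a dictionary}

Suppose a cluster lies in a ball of radius $r$, and a candidate center $\nu$ is within $r$ of a few of its members. The triangle inequality puts $\nu$ within $3r$ of the other members, and in a general metric space no more can be said. In the Wasserstein space, $3$ improves to $\sqrt3$.

\begin{lem}[\bf A few members control a cluster]
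\label{lem:net}
For every $\eps\in(0,1)$ there is a computable integer $s(\eps)$, independent of the dimension, with the following property. Let $C$ be a nonempty finite family in $\cP_2(\R^p)$ with positive weights, and let $r>0$. There is a nonempty $T\subset C$ with $|T|\le s(\eps)$ such that, whenever $\max_{\mu\in T}W_2(\mu,\nu)\le r$, the set
\[
\big\{\mu\in C:\ W_2^2(\mu,\nu)>(3+\eps)r^2\big\}
\]
carries at most an $\eps$ fraction of the weight of $C$.
\end{lem}

\begin{ex}[\bf The constant $3$ is sharp]
Apply Lemma~\ref{lem:wire}(iii) to the family of all $s$-element subsets of $[n]$, with $r^2=(1+\gamma)\theta$. Any $s$ members are within $r$ of some $\nu_F$. The other $n-s$ members are at squared distance at least $3(1-\gamma)\theta$ from it. \qed
\end{ex}

\section{Approximation thresholds}
\label{sec:main}

Input measures are finitely supported, with rational atoms and weights, so squared distances are computable by linear programming. An algorithm for \eqref{eq:free} only has to return a partition. It has ratio $\alpha$ if $\sum_kB(G_k)\le\alpha B_K^*$, also when it is allowed more than $K$ clusters.

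We use two standard hypotheses. The first, $\mathrm{FPT}\neq\mathrm{W}[1]$, says that no algorithm decides in time $f(k)M^{O(1)}$ whether a graph on $M$ vertices has a $k$-clique. The second is the Parameterized Inapproximability Hypothesis (PIH) of \citet{LRSZ20}. It concerns constraint problems on a graph with $k$ variables, an alphabet $\Sigma$ and one binary constraint per edge. It says that, for some $\eta>0$, no algorithm running in time $f(k)|\Sigma|^{O(1)}$ distinguishes satisfiable instances from those in which every assignment violates an $\eta$ fraction of the constraints.

\begin{thm}[\bf Threshold for barycenter-based $K$-means]
\label{thm:free}
Fix $\eps\in(0,1)$ and an integer $g\ge1$.
\begin{enumerate}
\item[(a)] In every dimension, ratio $2+\eps$ for \eqref{eq:free} is achieved with probability at least $2/3$ in FPT time with $K$ clusters, and in polynomial time with $O(K\log(2/\eps))$ clusters. Both algorithms use only the numbers $W_2^2(\mu_i,\mu_j)$.
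\item[(b)] Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm achieves ratio $2-\eps$ in $\cP_2(\R^3)$, even with $gK$ clusters.
\item[(c)] Under PIH, no FPT algorithm achieves ratio $2-\eps$ in $\cP_2(\R^3)$, even with $K^g$ clusters.
\end{enumerate}
\end{thm}

\begin{thm}[\bf Threshold for $K$-means with a dictionary]
\label{thm:dict}
Fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] In every dimension, ratio $1+2/e+\eps$ for \eqref{eq:dict} is achieved with probability at least $2/3$ in time $f(K,\eps)N^{O(1)}$.
\item[(b)] In $\cP_2(\R^3)$, achieving ratio $1+2/e-\eps$ is NP-hard, and under PIH no FPT algorithm achieves it.
\end{enumerate}
\end{thm}

\begin{rem}[\bf Role of the hypotheses]
The reductions are deterministic, so the lower bounds extend to randomized algorithms under the randomized forms of the hypotheses. They extend to $p>3$ because projecting a center onto $\R^3$ does not increase its cost. \citet{GLRSW24} derived PIH from the Exponential Time Hypothesis, which has recently been questioned \citep[see the discussion in][]{Sub26}. The polynomial-time threshold in Theorem~\ref{thm:free}(a,b) needs neither of these two hypotheses. \qed
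\end{rem}

\section{Discussion}

The factor $2$ lost in passing from barycenters to pairwise distances cannot be recovered efficiently. This gives a worst-case justification for the recommendation of \citet{ZCY22} that applies to every efficient algorithm. It does not say that barycenters are unhelpful for structured data such as Gaussians.

Three questions remain. First, our construction needs three dimensions to keep its wires apart, while $\cP_2(\R)$ is flat. We do not know the thresholds for $p=2$, the case of images. Second, $s(\eps)$ comes from Ramsey's theorem, so the algorithm of Theorem~\ref{thm:dict} is not practical; a polynomial bound on $s(\eps)$ would be of interest. Third, ratio $1+2/e+\eps$ for metric $K$-median has recently been announced in polynomial time \citep{OAI26}. We do not know whether Theorem~\ref{thm:dict}(a) has a polynomial-time version.

\appendix

\section{Background on sampling and hardness}
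\label{app:background}

The material in this section is known. We write $d(i,\nu)=W_2(\mu_i,\nu)$ and $d(i,S)=\min_{\nu\in S}d(i,\nu)$.

{\bf An initial solution.} Local search approximates $K$-medoids with squared distances within a constant factor, in polynomial time and in any metric space \citep{GT08}. By \eqref{eq:lss}, it yields a set $S_0$ of at most $K$ data points with $\cost(S_0)\le AB_K^*$, where $A\ge1$ is an absolute constant.

\begin{lem}[{\bf Coresets} \citep{FL11}]
\label{lem:coreset}
Let $M\ge2$. Using only distances between data points, one can sample in polynomial time a weighted family $C$ of $O(K^2\eps^{-2}\log M)$ data points with the following property. For any fixed collection of $M$ measures, with probability at least $0.9$, all nonempty subsets $S$ of size at most $K$ satisfy $|\sum_{i\in C}w_id^2(i,S)-\cost(S)|\le\eps\,\cost(S)$.
\end{lem}

\emph{Proof.} If $\cost(S_0)=0$, take the distinct data points with their multiplicities. Otherwise let $n_i$ be the size of the cell of $S_0$ containing $i$. The triangle inequality, averaged over that cell, gives
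\[
d^2(i,S)\le2d^2(i,S_0)+\frac{4(\cost(S_0)+\cost(S))}{n_i}\le4(A+1)\Big[\frac{d^2(i,S_0)}{\cost(S_0)}+\frac1{n_i}\Big]\cost(S).
\]
The brackets sum to at most $K+1$. Draw $m$ indices with probabilities $q_i$ proportional to them, and use weights $1/(mq_i)$. The weighted cost is unbiased, and each of its terms is $O(K/m)\cost(S)$. Chernoff's inequality and a union bound over at most $M^K$ sets finish the proof. \qed

{\bf Projection games.} A projection game is a bipartite multigraph with $L$ edges $a=(u_a,v_a)$ and maps $\pi_a:\Sigma\to\Sigma$. A labeling $\sigma$ of the vertices satisfies $a$ if $\pi_a(\sigma(u_a))=\sigma(v_a)$. The value of the game is the largest fraction of edges that can be satisfied. We require all left vertices to have the same degree.

The constraint--variable game turns a PIH instance into such a game, of value $1$ or at most $1-\eta/2$. By \citet{Rao11}, $t$-fold parallel repetition lowers the second value to $\exp(-\Omega(\eta^2t))$, whatever the alphabet. Thus PIH implies that, for every $\delta>0$, value $1$ cannot be distinguished from value at most $\delta$ in time $f(L)|\Sigma|^{O(1)}$.

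\begin{lem}[{\bf Maximum coverage} \citep{Fei98,CGKLL19}]
\label{lem:feige}
Fix $\gamma\in(0,1/e)$. It is NP-hard to distinguish set systems in which some $K$ sets cover all elements from those in which any $K$ sets miss at least a $1/e-\gamma$ fraction. Under PIH, no FPT algorithm distinguishes them.
\end{lem}

\emph{Proof.} The first claim is Feige's theorem. For the second we recall his reduction. Let $K$ be the number of left vertices of a projection game. Fix a power of two $r$ with $(1-1/r)^r\ge1/e-\gamma/3$, and put $b=\lceil3r/\gamma\rceil$ and $\delta=\gamma/(3r^2b^2)$.

An element is a random tuple $(a_1,\dots,a_r,x)$. Here $a_1$ is a uniform edge, $a_2,\dots,a_r$ are independent uniform edges with the same right endpoint, and $x:\Sigma\to[r]$ comes from an $rb$-wise independent family of polynomial size. Elements are repeated in proportion to their probabilities. The set indexed by $(u,\sigma)$ contains the tuple if $u_{a_j}=u$ and $x(\pi_{a_j}(\sigma))=j$ for some $j$. A satisfying labeling gives $K$ sets that cover everything.

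Suppose the value is at most $\delta$. Any $K$ sets give lists $\Lambda(u)$ of labels with average size at most $1$. With probability at least $1-\gamma/3$, all $r$ lists $\Lambda(u_{a_j})$ have size at most $b$. The probability that this holds and two of the sets $\pi_{a_j}(\Lambda(u_{a_j}))$ meet is at most $r^2b^2\delta=\gamma/3$. To see this, label each left vertex at random from its list, and each right vertex by projecting a random label along a random edge. In the remaining case the tuple is missed with conditional probability at least $(1-1/r)^{\sum_j|\Lambda(u_{a_j})|}$. By Jensen's inequality, the missed fraction is at least $(1-1/r)^r-2\gamma/3$. \qed

\section{Proofs of the main results}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:wire} in Section~\ref{sec:geometry}}
\label{app:wire}

\emph{Step 1} ({\bf Construct the measures}). Form a bipartite graph with lower vertices $(i,a)\in[n]\times[L]$ and upper vertices $(F,a)$, $F\in\cF_a$. Join $(i,a)$ to $(F,a)$ when $i\in F$. Let $Q\ge L$ be the number of vertices, and identify the vertices with $1,\dots,Q$. Put $h=\lceil34Q/\gamma\rceil$ and $\ell=h^5$. An edge $e=(u,v)$, with $u$ lower and $v$ upper, is represented by the \emph{wire} of points
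\[
x(e,z)=\Big(\frac{u(\ell-z)}{h},\ \frac{vz}{h},\ z\Big),\qquad z=0,1,\dots,\ell.
\]
Its ends $x_u=x(e,0)$ and $x_v=x(e,\ell)$ depend only on $u$ and on $v$, respectively. Interior points of different wires are distinct. Define
\[
\beta=\sum_e\sum_{z=1}^{\ell-1}\delta_{x(e,z)},\qquad\mu_i=\beta+\sum_{a=1}^L\delta_{x_{(i,a)}},\qquad\theta=L\ell.
\]
All $\mu_i$ have the same total mass. We leave them unnormalized, since dividing by that mass rescales $\theta$ and all transport costs equally.

\emph{Step 2} ({\bf Upper bounds}). Given $F_a\in\cF_a$ for each $a$, let $\nu=\beta+\sum_a\delta_{x_{(F_a,a)}}$. When $L=1$, this is the measure $\nu_F$. Suppose $i\in F_a$ for all $a$. On each wire from $(i,a)$ to $(F_a,a)$, move every atom up one step. This transports $\mu_i$ to $\nu$ at cost at most $L\ell(1+2Q^2/h^2)\le(1+\gamma)\theta$, which proves (i) and the upper bound in (iii).

When $L=1$ and $i,j\in F$, one can likewise move atoms up one wire, across at height $\ell-1$, and down the other. This gives $W_2^2(\mu_i,\mu_j)\le2(1+\gamma)\theta$.

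\emph{Step 3} ({\bf A crossing inequality}). A \emph{level} is an integer $s$ with $h^4\le s<\ell-h^4$. There are $(1-2/h)\ell$ levels. For $x=x(e,z)$ with $e=(u,v)$, set
\[
b_s(x)=\mathbf 1\{z>s\},\qquad\pi_s(x)=\begin{cases}u,&z\le s,\\ v,&z>s.\end{cases}
\]
Heights are integers, so any two wire points satisfy
\begin{equation}
\label{eq:levels}
\|x-x'\|^2\ge|z-z'|\ge\sum_s|b_s(x)-b_s(x')|.
\end{equation}

Let $x_0=x(e_0,z_0)$ with $e_0=(u_0,v_0)$. We claim that $\pi_s(x)$ is an endpoint of $e_0$ unless $\|x-x_0\|\ge h^3/2$. If $z\le s$ and $u\ne u_0$, the first coordinate of $x-x_0$ is $[(u-u_0)(\ell-z)+u_0(z_0-z)]/h$. Since $u_0\le h$, this gives $h^3\le(\ell-z)/h\le2\|x-x_0\|$. If $z>s$ and $v\ne v_0$, the second coordinate gives $h^3\le z/h\le2\|x-x_0\|$ in the same way.

Now let $X_0,X,X'$ be maps from a finite measure space $(\Omega,m)$ to the wire points. Let $e(\omega)$ be an edge whose wire contains $X_0(\omega)$. For a vertex set $U$, let $\partial U$ be the set of edges with exactly one endpoint in $U$. Then
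\begin{equation}
\label{eq:cross}
\int_{\{e(\omega)\in\partial U\}}|b_s(X)-b_s(X')|\,dm\ \ge\ m\{\pi_s(X)\in U\}-m\{\pi_s(X')\in U\}-\eta(X)-\eta(X'),
\end{equation}
where $\eta(X)=\frac{4}{h\ell}\int\|X-X_0\|^2dm$. Indeed, by the claim and Markov's inequality, both $\pi_s(X)$ and $\pi_s(X')$ are endpoints of $e(\omega)$ outside a set of mass at most $\eta(X)+\eta(X')$. If in addition $\pi_s(X)\in U$ and $\pi_s(X')\notin U$, they are different endpoints. Then $e(\omega)\in\partial U$ and $b_s(X)\ne b_s(X')$.

\emph{Step 4} ({\bf Lower bounds in (iii)}). Let $(X,X')$ be an optimal coupling of $\mu_i$ and $\nu_F$, and take $X_0=X$. We may assume its cost is at most $3\ell$, so that $\eta(X')\le12/h$. If $U$ contains the vertex $i$ but not the vertex $F$, the contributions of $\beta$ cancel, and the right side of \eqref{eq:cross} is at least $1-12/h$.

The set $U=\{i\}$ always qualifies. When $i\notin F$, so do two more sets: $i$ together with its neighbors, and the complement of $\{F\}$. The three edge boundaries are then disjoint. Summing over levels with \eqref{eq:levels}, the cost is at least $(1-14/h)\ell$ in general and at least $3(1-14/h)\ell$ when $i\notin F$. This proves (iii).

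\emph{Step 5} ({\bf Lower bound for an arbitrary center}). We may assume $B(G)\le2\theta|G|$, since otherwise (ii) holds. In this step $\E$ averages over independent uniform indices $i,j,k\in G$. Glue optimal plans from a barycenter as in \eqref{eq:lss}. This gives maps $X_i$ on a common space $(\Omega,m)$, with laws $\mu_i$, such that
\begin{equation}
\label{eq:glue}
\E\int\|X_i-X_j\|^2dm\le\frac{2B(G)}{|G|}\le4L\ell.
\end{equation}
Choose $X_0$ among these maps so that $\E\int\|X_i-X_0\|^2dm\le4L\ell$. Then $\E\,\eta(X_i)\le16L/h$. Write the upper endpoint of $e(\omega)$ as $(F(\omega),a(\omega))$, and let $\Omega_a=\{a(\omega)=a\}$. Fix a level $s$ and abbreviate $b_i=b_s(X_i)$.

For $i\ne j$, apply \eqref{eq:cross} to $X_i,X_j$ twice: with $U=\{(i,a)\}$, and with $U$ equal to $(i,a)$ together with its neighbors. In both cases the difference of masses is $1$. The two boundaries are disjoint, and all their edges have an upper endpoint $(F,a)$ with $i\in F$. Adding and averaging gives
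\begin{equation}
\label{eq:two}
\int_{\Omega_a}\E\big[\mathbf 1\{i\in F(\omega)\}\,|b_i-b_j|\big]\,dm\ge2\Big(1-\frac1{|G|}-\frac{32L}{h}\Big).
\end{equation}

The same holds with $j$ in place of $i$, and we show that the two contributions overlap little. Fix $\omega\in\Omega_a$, write $F=F(\omega)$, and let $t$ be the integrand in \eqref{eq:two}. From $|b_i-b_j|\le|b_i-b_k|+|b_j-b_k|$ and independence,
\[
\E\big[\mathbf 1\{i,j\in F\}\,|b_i-b_j|\big]\le2\kappa_a(G)\,t.
\]
Since $1\ge\mathbf 1\{i\in F\}+\mathbf 1\{j\in F\}-\mathbf 1\{i,j\in F\}$, it follows that $\E|b_i-b_j|\ge2(1-\kappa_a(G))\,t$. Integrate, use \eqref{eq:two} and sum over $a$:
\[
\E\int|b_i-b_j|\,dm\ge4L\Big(1-\kappa(G)-\frac1{|G|}-\frac{32L}{h}\Big).
\]
Finally sum over the $(1-2/h)\ell$ levels. By \eqref{eq:levels} and \eqref{eq:glue},
\[
\frac{2B(G)}{|G|}\ge4\theta\Big(1-\kappa(G)-\frac1{|G|}-\frac{34L}{h}\Big).
\]
Since $34L/h\le\gamma$, this proves (ii). \qed

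\subsection{Proof of Lemma~\ref{lem:net} in Section~\ref{sec:geometry}}

By scaling, assume $r=1$. A \emph{ladder} of length $t$ is a pair of sequences $\mu_1,\dots,\mu_t$ and $\nu_1,\dots,\nu_t$ with
\[
W_2(\mu_b,\nu_a)\le1\quad\text{for }b<a,\qquad W_2^2(\mu_b,\nu_a)>3+\eps\quad\text{for }b>a.
\]

\emph{Step 1} ({\bf Ladders have bounded length}). For $b<a$, fix an optimal plan $\gamma_{ba}$ between $\mu_b$ and $\nu_a$. With $(X,Y)\sim\gamma_{ba}$, define
\[
u_{ba}(x)=\E[Y-X\mid X=x]\in L^2(\mu_b;\R^p),\qquad v_{ba}(y)=\E[X-Y\mid Y=y]\in L^2(\nu_a;\R^p).
\]
These vectors have norm at most $1$. Let $\eta=\eps/12$ and $q=\lceil1/\eta\rceil$. Color each triple $i<j<k$ by the pair $(\langle u_{ij},u_{ik}\rangle,\langle v_{ik},v_{jk}\rangle)$, with both entries rounded down to multiples of $\eta$. If $t$ is at least a computable number $t(\eps)$, Ramsey's theorem gives $2q+2$ indices all of whose triples have the same color $(\alpha,\beta)$. List them as $c<I<J<c'$, where $I$ and $J$ are blocks of $q$ indices.

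Fix $a\in I$ and $b\in J$. We glue three plans along the path $\nu_a,\mu_c,\nu_{c'},\mu_b$. Draw $(X,Y)\sim\gamma_{cc'}$. Then, conditionally independently, draw $Y'$ given $X$ from $\gamma_{ca}$ and $X'$ given $Y$ from $\gamma_{bc'}$. Expanding $X'-Y'=(X'-Y)+(Y-X)-(Y'-X)$ gives
\[
3+\eps<\E\|X'-Y'\|^2\le3-2\langle u_{ca},u_{cc'}\rangle-2\langle v_{cc'},v_{bc'}\rangle-2\,\E\langle u_{ca}(X),v_{bc'}(Y)\rangle.
\]
Let $\bar u=q^{-1}\sum_{a\in I}u_{ca}$ and $\bar v=q^{-1}\sum_{b\in J}v_{bc'}$. The law of $(X,Y)$ does not depend on $a$ or $b$. Averaging over them and applying the Cauchy--Schwarz inequality, we get
\[
3+\eps<3-2\alpha-2\beta+\|\bar u\|^2+\|\bar v\|^2.
\]
In the expansion of $\|\bar u\|^2$, the off-diagonal inner products are at most $\alpha+\eta$, and the diagonal ones are at most $1\le\alpha+\eta+2$. Thus $\|\bar u\|^2\le\alpha+3\eta$, and likewise $\|\bar v\|^2\le\beta+3\eta$. The right side above is therefore at most $3+12\eta-\|\bar u\|^2-\|\bar v\|^2\le3+\eps$. This contradiction shows that no ladder has length $t(\eps)$.

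\emph{Step 2} ({\bf Construct $T$}). Let $t=t(\eps)$ and $m=\lceil t/\eps\rceil$. Let $T_1$ consist of any one member of $C$. Suppose $T_a$ does not have the required property. Then some $\nu_a$ is within distance $1$ of all of $T_a$, while
\[
E_a=\{\mu\in C:\ W_2^2(\mu,\nu_a)>3+\eps\}
\]
carries more than an $\eps$ fraction of the weight. Form $T_{a+1}$ by adding to $T_a$ one representative of each nonempty cell of the partition of $C$ generated by $E_1,\dots,E_a$. By induction $|T_a|\le2^a$.

If $T_1,\dots,T_m$ all fail, some member $\mu$ lies in at least $\eps m\ge t$ of the sets $E_a$, say for $a_1<\dots<a_t$. Let $\mu'_b$ be the representative of the cell of $\mu$ added at step $a_b$. It lies in $E_{a_j}$ for $j<b$ and in $T_{a_j}$ for $j>b$. So $(\mu'_b)$ and $(\nu_{a_j})$ form a ladder of length $t$, which is impossible. The lemma follows with $s(\eps)=2^m$. \qed

\subsection{Proof of Theorem~\ref{thm:free} in Section~\ref{sec:main}}

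A cover system is \emph{$K$-coverable} if $[n]$ has a partition into at most $K$ groups, each with $\kappa(G)=1$. Given one set $F_a\in\cF_a$ for each $a$, call an index \emph{popular} if it lies in at least $\gamma L$ of the chosen sets. The system is \emph{$(K',\gamma)$-scattered} if every such choice has at most $\gamma n/K'$ popular indices. In the next two lemmas, $g$ and the rational $\gamma\in(0,1)$ are fixed.

\begin{lem}[\bf Reduction from cliques]
\label{lem:clique}
There is a computable $M_0(k)$ with the following property. From $k\ge2$ and a graph on $M\ge M_0(k)$ vertices with at least one edge, one can compute in time $M^{O(1)}$ an integer $K$ and a cover system with $gK\le\gamma n$. The system is $K$-coverable if the graph has a $k$-clique, and $(gK,\gamma)$-scattered otherwise.
\end{lem}

\begin{lem}[\bf Reduction from projection games]
\label{lem:game}
There is $\delta>0$ with the following property. From a projection game with $L$ edges, one can compute in time $f(L)|\Sigma|^{O(1)}$ a cover system with $K^g\le\gamma n$, where $K=4^L$. The system is $K$-coverable if the game has value $1$, and $(K^g,\gamma)$-scattered if it has value at most $\delta$.
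\end{lem}

\subsubsection{Proof of the theorem}

\emph{Step 1} ({\bf The FPT algorithm}). Apply Lemma~\ref{lem:coreset} to the collection formed by the data and $K$ optimal centers. The sampling does not need to know these centers. By the weighted inequality \eqref{eq:lss}, applied to each optimal cluster of the coreset, some set of at most $K$ coreset points has weighted cost at most $2(1+\eps)B_K^*$. Try all such sets and keep the cheapest. Its nearest-center partition of the data has ratio $2+O(\eps)$. The enumeration takes FPT time because $(\log n)^c\le(c+1)^{O(c)}n$.

\emph{Step 2} ({\bf The polynomial-time algorithm}). We use standard randomized rounding. Minimize $\sum_{i,j}x_{ij}W_2^2(\mu_i,\mu_j)$ subject to $\sum_jx_{ij}=1$, $0\le x_{ij}\le y_j$ and $\sum_jy_j=K$. By \eqref{eq:lss}, the value is at most $2B_K^*$. Let $\lambda=\ln(A/\eps)$. Let $S$ consist of $S_0$ and $\lceil\lambda K\rceil$ data points drawn independently from $y/K$.

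Let $q_i(u)$ be the $x_{i\cdot}$-mass of the points at squared distance at most $u$ from $\mu_i$. Then
\[
\mathbb P\big(d^2(i,S)>u\big)\le e^{-\lambda q_i(u)}\le e^{-\lambda}+1-q_i(u).
\]
Integrating over $0\le u\le d^2(i,S_0)$ and summing over $i$ gives $\E\,\cost(S)\le(2+\eps)B_K^*$. By Markov's inequality, the best of $O(1/\eps)$ trials has ratio $2+O(\eps)$ with probability at least $2/3$. Rescaling $\eps$ proves (a).

\emph{Step 3} ({\bf Lower bounds}). We may assume $\eps$ is rational, and we put $\gamma=\eps/12$. Let $K'=gK$ for (b) and $K'=K^g$ for (c). Take a cover system from Lemma~\ref{lem:clique} or Lemma~\ref{lem:game}, respectively, and realize it by Lemma~\ref{lem:wire}. Run the supposed algorithm to get a partition into at most $K'$ groups. The number $Z=\sum_k|G_k|\kappa(G_k)$ is computable in polynomial time. We show that it separates the two cases.

Suppose the system is scattered. For each $G_k$, choose sets attaining the maxima $\kappa_a(G_k)$. Counting popular and other indices separately gives $|G_k|\kappa(G_k)\le\gamma n/K'+\gamma|G_k|$. Hence $Z\le2\gamma n$.

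Suppose the system is coverable. Lemma~\ref{lem:wire}(i,ii) and the ratio of the algorithm give
\[
2\theta(n-Z-\gamma n-K')\le\sum_kB(G_k)\le(2-\eps)(1+\gamma)\theta n.
\]
Since $K'\le\gamma n$, this forces $Z\ge(\eps/2-3\gamma)n=3\gamma n$.

In case (c) this contradicts PIH. In case (b) it decides $k$-clique in time $(M+M_0(k))^{O(1)}$, after padding small graphs with isolated vertices. \qed

\subsubsection{Proofs of the reductions}

Both reductions compare local views through a common short hash, an idea used for parameterized hardness by \citet{KLM19}. We also include every shift of the hash values. This turns one good cluster into a partition of all the data.

\emph{Proof of Lemma~\ref{lem:clique}.} We use three standard tools from proof checking: low-degree extensions along curves \citep{ALMSS98}, quotients by vanishing polynomials \citep{BS08}, and random combinations of interleaved Reed--Solomon codewords \citep{AHIV17}. Throughout, $M$ is large in terms of $k,g,\gamma$.

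\emph{Step 1} ({\bf An algebraic certificate}). Let $q$ be a power of two with $\log^2M\le q<2\log^2M$. Choose $H\subset\bF_q$ of size $\lceil\log^{1/4}M\rceil$, and let $m=\lceil\log M/\log|H|\rceil$. After adding isolated vertices, identify the vertex set with $H^m$. Choose a set $I\subset\bF_q$ of distinct elements $t_{ij}$, one for each ordered pair $i\ne j$ in $[k]$, and put $\Delta=|H||I|$. Then
\begin{equation}
\label{eq:sizes}
q^m=M^{O(1)},\qquad q^{\Delta^2}\le M,\qquad m\Delta=o(q).
\end{equation}
Let $Z_H$ and $Z_I$ be the monic polynomials with simple roots at $H$ and at $I$. Let $P$ be the polynomial of degree less than $|H|$ in each of $2m$ variables that is $0$ on adjacent pairs in $H^m\times H^m$ and $1$ on the other pairs.

Let $\cW$ be the $\bF_q$-linear space of tuples $(U,V,R,R',R'')$ of univariate polynomials of degree less than $\Delta$ that satisfy two conditions. First, $U$ and $V$ have degree less than $|I|$. Second, there are $\xi_1,\dots,\xi_k\in\bF_q$ with $U(t_{ij})=\xi_i$ and $V(t_{ij})=\xi_j$ for all $i\ne j$. A \emph{certificate} is a tuple $w=(w_1,\dots,w_m)\in\cW^m$, with $w_l=(U_l,V_l,R_l,R'_l,R''_l)$. It \emph{passes} at $t\in\bF_q$ if
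\begin{align}
Z_H(U_l(t))&=Z_I(t)R_l(t)\qquad\text{for all }l\in[m],\label{eq:test1}\\
P\big(U_1(t),\dots,U_m(t),V_1(t),\dots,V_m(t)\big)&=Z_I(t)\sum_{l=1}^mt^{2\Delta(l-1)}\big(R'_l(t)+t^\Delta R''_l(t)\big).\label{eq:test2}
\end{align}

Given a $k$-clique, interpolate the coordinates of its vertices to get $U_l$ and $V_l$. The left sides then vanish on $I$, and have degrees less than $\Delta$ and $2m\Delta$. Dividing them by $Z_I$ gives a certificate that passes everywhere.

Conversely, suppose a certificate passes at more than $3m\Delta$ points. Then \eqref{eq:test1} and \eqref{eq:test2} are polynomial identities. Evaluated on $I$, they say that the $k$ encoded points lie in $H^m$ and are pairwise adjacent. So the graph has a $k$-clique.

Passing at $t$ depends only on $t$ and on the view $w(t)\in(\bF_q^5)^m$. Let $\cA_t$ be the set of all views that satisfy the equations at $t$. It is nonempty: take the coordinates of an edge and set the other entries to zero.

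\emph{Step 2} ({\bf The cover system}). Let $\bF'=\bF_{q^\Delta}$, and let $\cW'$ be the $\bF'$-span of $\cW$. The indices are the pairs $(\zeta,b)\in\bF'\times\cW'$. Put $K=|\cW'|\le q^{5\Delta^2}$, so that $n=q^\Delta K\ge gK/\gamma$. There are $L=q$ families. The family $\cF_t$ consists of the nonempty sets among
\[
F(t,y,\sigma)=\Big\{(\zeta,b):\ b(t)=\sigma+\sum_{l=1}^m\zeta^ly_l\Big\},\qquad y\in\cA_t,\quad\sigma\in(\bF')^5.
\]
Each family covers all indices, as $\sigma$ is arbitrary. By \eqref{eq:sizes}, the system can be written down in time $M^{O(1)}$.

Suppose $w$ passes everywhere. The $K$ groups $G_s=\{(\zeta,s+\sum_l\zeta^lw_l):\zeta\in\bF'\}$, $s\in\cW'$, partition the indices, and $G_s\subset F(t,w(t),s(t))$ for all $t$. So the system is $K$-coverable.

\emph{Step 3} ({\bf Few indices are popular}). Suppose there is no $k$-clique, and choose $F_t=F(t,y^t,\sigma^t)$ for each $t$. Let $J$ be a uniformly random subset of $\bF_q$ of size $2\Delta$. Call $J$ \emph{consistent} if some certificate has $w(t)=y^t$ for all $t\in J$.

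Reveal the elements of $J$ in random order. The first $\Delta$ of them leave at most one possible certificate. That certificate passes wherever $w(t)=y^t$, so it agrees with $y^t$ at no more than $3m\Delta$ points. Hence $J$ is consistent with probability at most $(3m\Delta/(q-2\Delta))^\Delta\le(6m\Delta/q)^\Delta$.

For each $\zeta$, at most one $b$ has $(\zeta,b)\in\bigcap_{t\in J}F_t$, since $b$ is determined by its values on $J$. So this intersection always has at most $q^\Delta$ elements.

If $J$ is inconsistent, then for some $l_0$ the vector $(y^t_{l_0})_{t\in J}$ lies outside the restriction of $\cW$ to $J$. Choose an $\bF_q$-linear form $\phi$ that vanishes on this restriction but not on that vector, and extend it linearly over $\bF'$. Every $(\zeta,b)$ in the intersection satisfies
\[
\phi\big((\sigma^t)_{t\in J}\big)+\sum_{l=1}^m\zeta^l\phi\big((y_l^t)_{t\in J}\big)=0.
\]
The left side is a nonzero polynomial in $\zeta$, so the intersection has at most $m$ elements. Altogether,
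\[
\E\Big|\bigcap_{t\in J}F_t\Big|\le(6m\Delta)^\Delta+m\le2(6m\Delta)^\Delta.
\]
A popular index lies in the intersection with probability at least $((\gamma q-2\Delta)/q)^{2\Delta}\ge(\gamma/2)^{2\Delta}$. The number of popular indices is therefore at most $2(24m\Delta/\gamma^2)^\Delta$. By \eqref{eq:sizes}, this is at most $\gamma q^\Delta/g=\gamma n/(gK)$. \qed

\medskip
\emph{Proof of Lemma~\ref{lem:game}.} Put $c=2g+1+\lceil\log_2(2/\gamma)\rceil$ and $\delta=\gamma^3/c^2$. Let $\Gamma$ be the set of triples $(v,\sigma,j)$, where $v$ is a vertex of the game, $\sigma\in\Sigma$ and $1\le j\le\deg v$. By \citet{AGHP92}, one can list strings $x_1,\dots,x_n\in\{0,1\}^\Gamma$ in time $2^{O(cL)}|\Gamma|^{O(1)}$ such that, on any set of at most $cL$ coordinates, a random string of the list is within total variation distance $2^{-cL}$ of uniform. Repeat the list if needed so that $K^g\le\gamma n$.

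For an edge $a$ and a label $\sigma$, let $T_a(\sigma)$ consist of all triples beginning with $(u_a,\sigma)$ or $(v_a,\pi_a(\sigma))$. Let $\cF_a$ consist of the nonempty sets $\{i:x_i|_{T_a(\sigma)}=\xi\}$, over all $\sigma$ and all bit patterns $\xi$. There are at most $4^L|\Sigma|$ of them, and they cover $[n]$.

A satisfying labeling selects $\sum_v\deg v=2L$ coordinates of $\Gamma$. Grouping the strings by their values on these coordinates shows that the system is $K$-coverable.

Suppose the value is at most $\delta$. Choose $F_a\in\cF_a$ for each $a$, with labels $\sigma_a$. Fix $J\subset[L]$ with $|J|\ge\gamma L$. Let $\Lambda(v)$ be the set of labels that the edges in $J$ assign to $v$, and put $\lambda_a=|\Lambda(u_a)|+|\Lambda(v_a)|$. Then
\[
t:=\Big|\bigcup_{a\in J}T_a(\sigma_a)\Big|=\sum_v|\Lambda(v)|\deg v=\sum_{a=1}^L\lambda_a.
\]
Label each vertex independently from its list, and arbitrarily if the list is empty. An edge $a\in J$ is satisfied with probability at least $4/\lambda_a^2$. By Jensen's inequality,
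\[
\delta L\ge\sum_{a\in J}\frac4{\lambda_a^2}\ge\frac{4|J|^3}{t^2},
\]
so $t\ge cL$. Membership in $\bigcap_{a\in J}F_a$ thus prescribes at least $cL$ coordinates, and this intersection has at most $2^{1-cL}n$ elements. A union bound over $J$ leaves at most $2^{L+1-cL}n\le\gamma n/K^g$ popular indices. \qed

\subsection{Proof of Theorem~\ref{thm:dict} in Section~\ref{sec:main}}

For (a), assume $\eps\le1/10$. By Lemma~\ref{lem:coreset}, applied to $\cD$, it suffices to solve the problem on a coreset $C$ of size $O(K^2\eps^{-2}\log N)$ with weights $w_i$. Let $\nu_k^*\in\cD$ be optimal centers for the coreset, with clusters $G_k$; discard empty clusters. For $i\in G_k$ put $r_i=d(i,\nu_k^*)$. Let $\OPT_k=\sum_{i\in G_k}w_ir_i^2$ and $\OPT=\sum_k\OPT_k$. A solution of cost zero can be found directly, so assume $\OPT>0$.

\emph{Step 1} ({\bf Divide the clusters into rings}). Choose powers of two $\Lambda$ and $\lambda_k$ with
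\[
\OPT\le\Lambda\le2\,\OPT,\qquad \OPT_k+\frac\Lambda K\le\lambda_k^2\,w(G_k)\le4\Big(\OPT_k+\frac\Lambda K\Big).
\]
For cluster $k$, consider the radii $\eps\lambda_k(1+\eps)^l$, $l\ge0$, up to the first one that is at least $\lambda_k/\eps$. For $i\in G_k$, let $R_i$ be the least such radius with $R_i\ge r_i$. If there is none, call $i$ \emph{outer} and put $R_i=r_i$. A \emph{ring} is the set of all non-outer points of one cluster with a given radius. Since $\sum_k\lambda_k^2w(G_k)\le12\,\OPT$,
\begin{equation}
\label{eq:R}
\sum_{i\in C}w_iR_i^2\le(1+\eps)^2\OPT+12\eps^2\OPT\le(1+4\eps)\OPT.
\end{equation}

\emph{Step 2} ({\bf Restrict the candidates}). For each nonempty ring, of radius $R$, take the set $T$ given by Lemma~\ref{lem:net} with $r=R$. Let $\cD_k$ consist of those $\nu\in\cD$ that are within $R$ of every point of $T$, for every nonempty ring of $G_k$. Then $\nu_k^*\in\cD_k$. With $\tau_i=(3+\eps)R_i^2$, we claim that
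\begin{equation}
\label{eq:backup}
\sum_{i\in G_k}w_i\big(d^2(i,\nu)-\tau_i\big)_+\le6\eps\sum_{i\in G_k}w_iR_i^2\qquad\text{for all }\nu\in\cD_k.
\end{equation}
For a nonempty ring of radius $R$, any point of $T$ shows that $W_2(\nu,\nu_k^*)\le2R$. So $d^2(i,\nu)\le9R^2$ throughout the ring. By Lemma~\ref{lem:net}, $d^2(i,\nu)\le\tau_i$ outside an $\eps$ fraction of its weight. This proves the required bound for each ring.

It remains to treat the outer points. Some $j\in G_k$ has $r_j\le\lambda_k$, so its ring has radius at most $(1+\eps)\lambda_k$. Hence $W_2(\nu,\nu_k^*)\le3\lambda_k\le3\eps r_i$ for every outer $i$. Thus $d^2(i,\nu)\le(1+3\eps)^2r_i^2\le\tau_i$, and \eqref{eq:backup} follows.

\emph{Step 3} ({\bf Enumerate the candidate sets}). The number $\OPT$ is within a factor $|C|$ of some term $w_id^2(i,\nu)$, so there are $N^{O(1)}$ possibilities for $\Lambda$. Also, $w(G_k)$ is within a factor $|C|$ of some $w_i$, and $\lambda_k^2w(G_k)\in[\Lambda/K,8\Lambda]$. Given $\Lambda$, this leaves $O(|C|\log(2K|C|))$ possibilities for $\lambda_k$. The number of rings per cluster and the sizes of the sets $T$ are bounded in terms of $\eps$ alone. We can therefore list
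\[
N^{O(1)}(2K|C|)^{O_\eps(K)}\le f(K,\eps)N^{O(1)}
\]
guesses, one of which gives the sets $\cD_k$ above. The algorithm runs the next step for every guess with nonempty sets, and keeps the cheapest solution.

\emph{Step 4} ({\bf Round a linear program}). Minimize $\sum_{i\in C}\sum_k\sum_{\nu\in\cD_k}w_i\,x_{ik\nu}\,d^2(i,\nu)$ subject to
\[
0\le x_{ik\nu}\le y_{k\nu},\qquad\sum_{\nu\in\cD_k}y_{k\nu}=1\ \text{ for all }k,\qquad\sum_k\sum_{\nu\in\cD_k}x_{ik\nu}=1\ \text{ for all }i.
\]
For the correct guess, the value is at most $\OPT$. Draw $\nu_k$ from $y_{k\cdot}$ independently for each $k$, and let $S$ be the set of drawn centers. Let $q_i(u)\in[0,1]$ be the sum of $x_{ik\nu}$ over the pairs with $d^2(i,\nu)\le u$. Independence and convexity give
\[
\mathbb P\big(d^2(i,S)>u\big)\le e^{-q_i(u)}\le\frac1e+\Big(1-\frac1e\Big)\big(1-q_i(u)\big).
\]
Integrating over $0\le u\le\tau_i$, we obtain
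\[
\E\min\{d^2(i,S),\tau_i\}\le\frac{\tau_i}{e}+\Big(1-\frac1e\Big)\sum_{k,\nu}x_{ik\nu}\,d^2(i,\nu).
\]
For $i\in G_k$ we also have $d^2(i,S)\le\min\{d^2(i,S),\tau_i\}+(d^2(i,\nu_k)-\tau_i)_+$. Together with \eqref{eq:R} and \eqref{eq:backup}, this yields
\[
\E\sum_{i\in C}w_id^2(i,S)\le\Big[1-\frac1e+\Big(\frac{3+\eps}{e}+6\eps\Big)(1+4\eps)\Big]\OPT=\Big(1+\frac2e+O(\eps)\Big)\OPT.
\]
Taking the best of $O(1/\eps)$ draws and rescaling $\eps$ proves (a).

\emph{Step 5} ({\bf Lower bound}). Take a set system from Lemma~\ref{lem:feige} and discard its empty sets. We may assume that the sets together cover all elements, since otherwise the answer is clear. Apply Lemma~\ref{lem:wire}(iii) and let $\cD=\{\nu_F\}$. If $K$ sets cover everything, the optimum of \eqref{eq:dict} is at most $(1+\gamma)\theta n$. In the other case, any $K$ centers cost at least $(1-\gamma)(1+2/e-2\gamma)\theta n$. For small $\gamma$, the ratio of these two bounds exceeds $1+2/e-\eps$, which proves (b). \qed

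\end{document}
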